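# A Short Proof of the Asymptotic Properties of the Multiple-Try PMMH Algorithm with an Independent Proposal

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the main result of Kamihigashi and Watanabe (2016) on the PMMH algorithm with $I$ independent tries per iteration. For positive model and proposal densities and a finite marginal likelihood, the result says that (i) the chain converges to the posterior in total variation; (ii) each acceptance probability tends to 1 almost surely as tries are added; and (iii) the autocorrelations of bounded parameters at fixed iterations tend to 0 as $I \uparrow \infty$. Our proof of (i) rests on the observation that the chain always accepts its heaviest proposal, and so forgets what came before it. A single inequality gives (iii) in a stronger form: any fixed number of iterates converge jointly, in total variation, to independent posterior draws. We assume no result on Markov chains or particle filters. The only limit theorems used are dominated convergence and the strong law of large numbers.

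**Keywords:** particle marginal Metropolis-Hastings; multiple-try method; independence sampler; proper weighting; total variation

## 1 Introduction

The particle marginal Metropolis-Hastings (PMMH) algorithm of Andrieu et al. (2010) samples from the posterior of a state space model by running a particle filter at each proposed parameter. Kamihigashi and Watanabe (2016), henceforth KW, combine it with the multiple-try method of Liu et al. (2000). Their algorithm, MTiPMMH, draws $I$ parameters from an independent proposal, runs a filter for each, and submits one of the results to a Metropolis-Hastings test.

Their main result, Theorems 4.1–4.3, consists of properties (i)–(iii) in the abstract. To prove it, KW enlarge the state space twice, once for the tries and once for the relabeled state particles. They then invoke Tierney (1994) for convergence, the unbiasedness of the likelihood estimator for integrability, and Andrieu et al. (2010, Theorem 4) to identify the limit. Property (iii) takes four further lemmas and a covariance calculation.

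Parts of this argument can be shortened with known tools. Properly weighted samples (Liu, 2004, Section 2.5.4) give a common treatment of resampling and multiple tries; see Naesseth et al. (2015) and Martino et al. (2018). For convergence, Forré (2026) offers a general criterion that avoids recurrence theory. Shin et al. (2026) identify the marginal distribution of the independence sampler with that of a selection rule whose error they bound. The shortest earlier route we know is the coupling by common draws of Liu (1996) and Roberts and Rosenthal (2011), developed further by Deligiannidis et al. (2026, Section 3). There one orders two chains by weight, shows that their meeting time is geometric with a parameter given by a rejection probability, and integrates over the two initial states.

In this paper we also use common draws, but replace the analysis of the meeting time by a symmetry argument. We place one extra proposal in front of the run. Weighted by the weight of this proposal, the longer run has exactly the target distribution. Since a run always accepts its heaviest proposal, the extra one can affect the state at time $j$ only if it is strictly the heaviest of all $j+1$. This has probability at most $1/(j+1)$, and (i) follows. For (iii), we compare the product of the weights with the probability that no proposal is rejected. This one comparison replaces the four lemmas of KW and their covariance calculation.

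Several ingredients are borrowed. Two runs that share proposals with a lag of one appear in Middleton et al. (2019). That invariant moves preserve importance weights is a standard device (e.g., MacEachern et al., 1999). For bounded weights, perfect samplers use proposals that every state accepts (Corcoran and Tweedie, 2002). Lemmas 3.1 and 4.1 below are known, and we prove them to keep the paper self-contained. The argument for (ii) is that of KW. Our contribution is the pair of arguments for (i) and (iii) just described, which we have not seen elsewhere.

Section 2 describes the model and the algorithm. Section 3 states the three properties for arbitrary properly weighted tries, and Section 4 deduces the theorems of KW. Section 5 discusses the scope of the method. Three short appendices contain the proofs of the theorems in Section 3.

## 2 Preliminaries

All sets and functions are Borel, and all densities are with respect to Lebesgue measure. We write $[m:n]=\{m,\dots,n\}$, $a\wedge b=\min\{a,b\}$, and $a^+=\max\{a,0\}$. For positive $w^1,\dots,w^N$, the distribution $D(w^{1:N})$ gives $n\in[1:N]$ probability proportional to $w^n$. The total variation distance between distributions $\mu$ and $\nu$ is $\sup_A|\mu(A)-\nu(A)|$. A probability density and its distribution share a symbol.

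### 2.1 State Space Models

The model has a parameter $\theta\in\Theta\subset\mathbb R^{n_\theta}$ with prior $p(\theta)$, hidden states $x_1,\dots,x_T\in\mathcal X\subset\mathbb R^{n_x}$, and fixed observations $y_{1:T}$. Put $z_0=\theta$ and $z_t=(\theta,x_{1:t})$. For $t\in[1:T]$ define

$$
g_t(x_t|z_{t-1})=p(x_t|x_{t-1},\theta)\,p(y_t|x_t,\theta),
$$

where $x_{t-1}$ is omitted when $t=1$. Define also

$$
\gamma_0(\theta)=p(\theta),\qquad \gamma_t(z_t)=\gamma_{t-1}(z_{t-1})\,g_t(x_t|z_{t-1}). \tag{1}
$$

Then $\int\gamma_T=p(y_{1:T})$, and the posterior is $p(\theta,x_{1:T}|y_{1:T})=\gamma_T(z_T)/p(y_{1:T})$.

### 2.2 The MTiPMMH Algorithm

Let $q(\theta)$ be the proposal density for the parameter. Let $q_t(x_t|z_{t-1})=q(x_t|y_t,x_{t-1},\theta)$ be the proposal density for the state at time $t$. A *try* consists of one parameter draw followed by a particle filter with $K\in\mathbb N$ particles.

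> **Algorithm 1: One Try**
>
> 1. Draw $\theta\sim q$. For $k\in[1:K]$, set $z_0^k=\theta$ and $w_0^k=p(\theta)/q(\theta)$.
> 2. For $t=1,\dots,T$ and each $k\in[1:K]$, draw $a\sim D(w_{t-1}^{1:K})$ and $x\sim q_t(\cdot|z_{t-1}^a)$, and set
> $$z_t^k=(z_{t-1}^a,x),\qquad w_t^k=g_t(x|z_{t-1}^a)/q_t(x|z_{t-1}^a).$$
> 3. Draw $a\sim D(w_T^{1:K})$ and output $(Z,W)=(z_T^a,v_T)$, where
> $$v_t=\prod_{s=0}^t\Big(K^{-1}\sum_{k=1}^K w_s^k\Big).$$

This is lines 3–5 of Algorithm 6 in KW. Here each particle carries its ancestral path, so no backward pass is needed. The resampling at $t=1$ has no effect, because all the $z_0^k$ are equal.

Let $(Z_j^i,W_j^i)$, $i,j\in\mathbb N$, be independent copies of $(Z,W)$. MTiPMMH applies the following algorithm to them.

> **Algorithm 2: The Chain with $I$ Tries**
>
> For $j=1,2,\dots$:
>
> 1. Draw $i^*\sim D(W_j^{1:I})$ and form the proposal
> $$S_j^*=(Z_j^*,W_j^*)=\Big(Z_j^{i^*},\ I^{-1}\sum_{i=1}^I W_j^i\Big).$$
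> 2. If $j=1$, set $S_1=S_1^*$. Otherwise draw $U_j$ uniformly from $(0,1)$ and let $r_j=1\wedge(W_j^*/W_{j-1})$. Set $S_j=S_j^*$ if $U_j\le r_j$, and $S_j=S_{j-1}$ if not.
> 3. Write $S_j=(Z_j,W_j)$ and output $Z_j$.

Every draw uses fresh randomness, and we suppress dependence on $I$. Raising $I$ adds tries while keeping the existing ones, which KW arrange by resetting the random seed in their Algorithm 7. The draws of $i^*$ and $U_j$ may be related across different values of $I$ in any way.

## 3 The Multiple-Try Chain with Properly Weighted Tries

Let $\gamma$ be a nonnegative function on a subset of a Euclidean space. A random pair $(Z,W)$ is *proper for* $\gamma$ if $0<W<\infty$ almost surely (*a.s.*) and

$$
E[Wf(Z)]=\int f(z)\gamma(z)\,dz\qquad\text{for all } f\ge0. \tag{2}
$$

In this section the i.i.d. tries in Algorithm 2 need not come from a particle filter. We require only the following.

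**Assumption 3.1.** Each try is proper for $c\pi$, where $\pi$ is a probability density and $c\in(0,\infty)$.

For example, $(\theta,g(\theta)/q(\theta))$ with $\theta\sim q$ is proper for $g$ whenever $g$ and $q$ are positive. The results below therefore include Theorems 3.1–3.3 of KW for static models with integrable $g$.

Dividing all weights by $c$ changes neither $Z_j$ nor $r_j$. Hence we take $c=1$ in the proofs, so that each weight has mean 1.

The next lemma (cf. Martino et al., 2018, Theorem 1) covers both the choice among tries and the resampling inside the filter.

**Lemma 3.1.** *Let $(Z^n,W^n)$, $n\in[1:N]$, be possibly dependent pairs, each proper for $\gamma$. Given these pairs, let $a\sim D(W^{1:N})$. Then $(Z^a,\overline W)$ is proper for $\gamma$, where $\overline W=N^{-1}\sum_n W^n$.*

*Proof.* Averaging over $a$ gives $E[\overline Wf(Z^a)]=N^{-1}\sum_n E[W^nf(Z^n)]=\int f\gamma$. □

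In particular, for each $I$ the proposals $S_1^*,S_2^*,\dots$ are i.i.d. and proper for $\pi$. The first theorem uses nothing else about them.

**Theorem 3.1.** *Under Assumption 3.1, for every $I\in\mathbb N$, the distribution of $Z_j$ tends to $\pi$ in total variation as $j\uparrow\infty$.*

*Proof.* Given in Appendix A. □

The other two theorems fix the iterations and let the number of tries grow.

**Theorem 3.2.** *Under Assumption 3.1, for every $j\ge2$, we have $r_j\to1$ a.s. as $I\uparrow\infty$.*

*Proof.* Given in Appendix B. □

**Theorem 3.3.** *Under Assumption 3.1, for every $J\in\mathbb N$, the distribution of $(Z_1,\dots,Z_J)$ tends to the product distribution $\pi^{\otimes J}$ in total variation as $I\uparrow\infty$. Consequently, if $f$ and $h$ are bounded and have positive variance under $\pi$, then*

$$
\lim_{I\uparrow\infty}Cor\big(f(Z_l),h(Z_j)\big)=0\qquad\text{for all } 1\le l<j. \tag{3}
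$$

*Proof.* Given in Appendix C. □

## 4 The Multiple-Try Chain for State Space Models

We now let Algorithm 1 generate the tries, with any $K\in\mathbb N$.

**Assumption 4.1.** The functions $p(\theta)$, $q(\theta)$, $g_t$, and $q_t$, $t\in[1:T]$, take values in $(0,\infty)$, and $p(y_{1:T})\in(0,\infty)$.

This is Assumption 4.1 of KW, with the positivity of $q_t$ for $t\ge2$ made explicit. Remark 4.1 shows that no generality is lost by doing so. It remains only to check Assumption 3.1, which amounts to the usual unbiasedness identity for particle filters (cf. Del Moral, 2004, Proposition 7.4.1).

**Lemma 4.1.** *Under Assumption 4.1, the output of Algorithm 1 is proper for $\gamma_T$.*

*Proof.* Put $v_{-1}=1$. We show by induction on $t$ that each pair $(z_t^k,v_{t-1}w_t^k)$ is proper for $\gamma_t$. For $t=0$ the pair is $(\theta,p(\theta)/q(\theta))$ with $\theta\sim q$, so the claim holds.

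Suppose it holds at $t$. The weights $v_{t-1}w_t^k$ are proportional to $w_t^k$ and have average $v_t$. By Lemma 3.1,

$$
(z_t^a,v_t)\text{ is proper for }\gamma_t\text{ when }a\sim D(w_t^{1:K}). \tag{4}
$$

If $t<T$, we integrate out the new state and apply (4) and (1). For $f\ge0$ this gives

$$
E\big[v_tw_{t+1}^kf(z_{t+1}^k)\big]=E\Big[v_t\int f(z_t^a,x)\,g_{t+1}(x|z_t^a)\,dx\Big]=\int f\gamma_{t+1},
$$

which completes the induction. The lemma is (4) with $t=T$. □

Thus Assumption 3.1 holds with $\pi$ the posterior and $c=p(y_{1:T})$. Write $Z_j=(\theta_j,\xi_j)$ with $\xi_j\in\mathcal X^T$, and let $\theta_j(n)$ be the $n$th coordinate of $\theta_j$. Every coordinate has positive posterior variance, because the posterior has a density and hyperplanes are null sets. Theorems 3.1–3.3, with $f$ and $h$ taken to be coordinates, now give the three theorems of KW.

**Theorem 4.1.** *Under Assumption 4.1, for all $I,K\in\mathbb N$, the distribution of $(\theta_j,\xi_j)$ tends to $p(\theta,x_{1:T}|y_{1:T})$ in total variation as $j\uparrow\infty$.*

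**Theorem 4.2.** *Under Assumption 4.1, for all $K\in\mathbb N$ and $j\ge2$, we have $r_j\to1$ a.s. as $I\uparrow\infty$.*

**Theorem 4.3.** *Under Assumption 4.1, let coordinates $n$ and $n'$ be bounded on $\Theta$. Then for all $K\in\mathbb N$ and $1\le s<j$,*

$$
\lim_{I\uparrow\infty}Cor\big(\theta_{j-s}(n),\theta_j(n')\big)=0.
$$

Theorem 4.3 covers both cases considered by KW: a bounded $\Theta$, and the coordinates of a bounded factor $\Theta_1$ of $\Theta=\Theta_1\times\Theta_2$.

**Remark 4.1.** Suppose that the $q_t$ may vanish, and let $G$ be the set of $z_T$ along which they are all positive. Replacing $g_t$ by $g_t1\{q_t>0\}$ leaves the weights *a.s.* unchanged and positive. The proof of Lemma 4.1 then shows that a try is proper for $\gamma_T1_G$, whose integral $EW$ lies in $(0,p(y_{1:T})]$. Section 3 therefore applies with $\pi$ equal to the posterior conditioned on $G$. Theorems 4.2 and 4.3 remain true as stated. The conclusion of Theorem 4.1 holds exactly when $G$ has posterior probability 1, so this support condition is necessarily implicit in KW.

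## 5 Discussion

The model enters the proof only through the identity (2). We never need the joint density of the particles or of the tries. The proof of convergence needs neither an ordering between two chains, nor rejection probabilities, nor the distribution of a meeting time. The autocorrelations need no separate analysis, because the iterates become jointly independent in the limit.

We assume no moment of the weights beyond the first, which is finite by Lemma 4.1. The bounds (7) and (9) below are explicit, but we do not claim that they are sharp. For rates of convergence under higher moment conditions, see Deligiannidis et al. (2026).

## Appendix A Proof of Theorem 3.1

Fix $I$. Take one more proposal $S_0^*=(Z_0^*,W_0^*)$, distributed like the others, and one more uniform variable $U_1$, independent of each other and of everything else. Define a second run $S_j'=(Z_j',W_j')$ by setting $S_0'=S_0^*$ and applying the acceptance rule of Algorithm 2 with the same $(S_j^*,U_j)$ for $j=1,2,\dots$.

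*The second run, weighted by $W_0^*$, is exact.* We claim that for all bounded $\varphi$ and all $j\ge1$,

$$
E[W_0^*\varphi(S_j')]=E[W_0^*\varphi(S_0^*)]. \tag{5}
$$

For $j=1$, the difference between the two sides is

$$
E\big[(W_0^*\wedge W_1^*)\,\big(\varphi(S_1^*)-\varphi(S_0^*)\big)\big].
$$

This is 0, since exchanging the i.i.d. pairs $S_0^*$ and $S_1^*$ reverses its sign. To pass from $j$ to $j+1$, let $\psi(s)$ be the expected value of $\varphi$ after one update from state $s$. Then (5) for $\psi$ reads $E[W_0^*\varphi(S_{j+1}')]=E[W_0^*\varphi(S_1')]$, and the case $j=1$ completes the induction.

Since $S_0^*$ is proper for $\pi$, (5) gives the first equality below for every set $A$. The second holds because $W_0^*$ has mean 1 and is independent of $Z_j$:

$$
\pi(A)=E[W_0^*\,1\{Z_j'\in A\}],\qquad P\{Z_j\in A\}=E[W_0^*\,1\{Z_j\in A\}]. \tag{6}
$$

*The runs agree unless the extra proposal is strictly the heaviest.* Let

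$$
B_j=\big\{W_0^*>\max\{W_1^*,\dots,W_j^*\}\big\}.
$$

Outside $B_j$, some $m\in[1:j]$ satisfies $W_m^*=\max\{W_0^*,\dots,W_j^*\}$. The state of a run is always one of the proposals it has seen, so both runs take $S_m^*$ at time $m$. They coincide from then on. Hence (6) gives

$$
\sup_A\big|P\{Z_j\in A\}-\pi(A)\big|\le E[W_0^*\,1_{B_j}]. \tag{7}
$$

At most one of $j+1$ i.i.d. weights is strictly the largest, so $P(B_j)\le1/(j+1)$ by symmetry. The events $B_j$ thus decrease to a null set, and the right-hand side of (7) tends to 0 by dominated convergence. □

## Appendix B Proof of Theorem 3.2

By the strong law of large numbers, for every $j$,

$$
W_j^*\to1\quad a.s.\text{ as }I\uparrow\infty. \tag{8}
$$

Since $W_{j-1}$ is one of $W_1^*,\dots,W_{j-1}^*$, it also tends to 1 *a.s.* Therefore so does $r_j=1\wedge(W_j^*/W_{j-1})$. □

## Appendix C Proof of Theorem 3.3

Let

$$
L=\prod_{j=1}^J W_j^*,\qquad R=\prod_{j=2}^J\big(1\wedge(W_j^*/W_{j-1}^*)\big).
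$$

The proposals are independent and proper for $\pi$, so $\pi^{\otimes J}(A)=E[L\,1\{Z_{1:J}^*\in A\}]$ for all rectangles $A$, and hence for all $A$. In particular $EL=1$.

Given the proposals, $R$ is the probability that all of them are accepted, in which case $Z_{1:J}=Z_{1:J}^*$. Thus $P\{Z_{1:J}\in A\}\ge E[R\,1\{Z_{1:J}^*\in A\}]$. Subtracting, we obtain

$$
\pi^{\otimes J}(A)-P\{Z_{1:J}\in A\}\le E(L-R)^+=1-E[L\wedge R]. \tag{9}
$$

Passing to the complement of $A$ gives the same bound for the absolute value. By (8), $L\wedge R\to1$ *a.s.* as $I\uparrow\infty$, and $0\le L\wedge R\le1$. The right-hand side of (9) therefore tends to 0, which proves convergence in total variation.

For (3), take $J=j$. As $f$ and $h$ are bounded, the variances and covariance of $f(Z_l)$ and $h(Z_j)$ tend to their values under $\pi^{\otimes J}$. These limiting variances are positive, and the limiting covariance is 0. □
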